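# Far from the Edge: Sharp Learning-Rate Limits for Gradient Descent and Gain Control in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization changes the implicit bias of diagonal linear networks through two quantities, the Gain and the Drift. Sanyal, Jacobs and Burkholz (2026) bound the sparse recovery error in terms of both, and propose a Gain Control scheme to steer them. We determine how far such guarantees extend for runs that stay below the Edge of Stability. Let $B$ be the $\ell_1$ norm of the target, $L_0$ the initial loss and $\kappa$ the largest squared feature norm. Under the null space property and at small initialization, gradient descent recovers the target up to learning rates of order $(\kappa^2L_0B)^{-1/3}$. An example with a 2-sparse target shows that this cube-root law is sharp. For Gain Control the sharp order is $(\kappa B)^{-1}$, which can be smaller by an arbitrary factor. Above it, Gain Control never fits a problem with three observations that gradient descent solves exactly. Both failures occur while the product of learning rate and sharpness stays arbitrarily small.

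## 1 Introduction

The learning rate affects both the speed of training and the solution that training finds. Its effect is often explained through the Edge of Stability (EoS), where the sharpness reaches $2/\gamma$ and the iterates oscillate (Cohen et al., 2021). Far below that threshold, one might expect the solution to be the one selected by gradient flow.

Diagonal linear networks allow an exact test of this expectation. Even et al. (2023) express the limit of gradient descent (GD) through accumulated discretization errors. Sanyal et al. (2026) separate these into a Gain and a Drift, and bound the recovery error under the null space property. They also introduce Gain Control (GC), which moves the Gain to coordinates with small gradients. Their recovery bound is evaluated after training, and their convergence theorem for GC needs $\gamma\lesssim1/(\kappa B\log(1/\alpha))$ at initialization scale $\alpha$. This leaves a basic question: if a run never reaches the EoS, how large can its learning rate be before recovery fails?

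The answer depends on the update rule. GD must spend loss each time it reverses a gradient coordinate, and this limits its Gain. The normalization in GC acts as a weight decay that grows with the gradient. It can restore the loss that was spent, so the limit disappears.

**Contributions:**

- We prove that the Gain of stable GD grows at most like $B^{1/3}$, with a bound on the Drift that does not involve $B$ (Theorem 2.1). Recovery follows for $\gamma\lesssim(\kappa^2L_0B)^{-1/3}$ (Theorem 2.2), and this order cannot be improved (Theorem 2.3).
- We show that stable GC converges and recovers for $\gamma\lesssim(\kappa B)^{-1}$ (Theorem 3.1), and can fail to converge at a constant multiple of that rate (Theorem 3.2). Thus the convergence range of Sanyal et al. can be enlarged by at most its logarithmic factor.
- We show that removing the Gain while keeping the Drift extends recovery to $\gamma\lesssim(\kappa L_0)^{-1/2}$ (Proposition 3.3).

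**Related work.** Gradient flow approaches an $\ell_1$ minimizer at small initialization (Woodworth et al., 2020), with tight error rates due to Matt and Stöger (2025). Vaškevičius et al. (2019) prove recovery for GD under a restricted isometry condition. Even et al. (2023) estimate the Gain through the summed loss, which gives a bound linear in $B$. Nacson et al. (2022) study which minima are stable at a given learning rate. In our examples the target is stable, yet it is missed.

Our GD example uses the saddle-to-saddle picture developed for gradient flow by Berthier (2023), Pesme and Flammarion (2023) and Zhao et al. (2026). We prove the fixed-step statement that we need. Our upper bound uses an earlier iterate as comparator, as in Shamir and Zhang (2013). It resembles the time-regularity estimates for convex gradient flows of Savaré (1996). The quadratic multiplier in GC appears without normalization in Malitsky and Posch (2025). Lobacheva et al. (2021) observe repeated destabilization caused by batch normalization and weight decay.

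### 1.1 Preliminaries

**Diagonal linear networks.** Let $X\in\mathbb R^{n\times d}$ have columns $x_j$, and let $0\ne y\in\operatorname{range}X$. We absorb $1/\sqrt n$ into the data, so that $L(\beta)=\frac12\|y-X\beta\|_2^2$. The predictor is $\beta=u\odot v$, with $u_0=\sqrt2\alpha\mathbf 1$ and $v_0=0$. Write $L_k=L(\beta_k)$, $z_k=\gamma\nabla L(\beta_k)$ and

$$
\kappa=\max_j\|x_j\|_2^2,\qquad B=\min_{X\beta=y}\|\beta\|_1,\qquad \Lambda=\log(1/\alpha).
$$

"Small $\alpha$" means $\alpha$ below a positive threshold that may depend on all other fixed parameters.

**Update rules.** With all products taken coordinatewise and $M=\max_j(1+z_j^2+z_j^4)$, the two updates are

$$
\text{GD: }(u,v)\mapsto(u-zv,\;v-zu),\qquad
\text{GC: }(u,v)\mapsto\frac{\big((1+z^2)u-zv,\;(1+z^2)v-zu\big)}{\sqrt M}.
$$

**Gain and Drift.** The branch masses $p^\pm=(u\pm v)^2/4$ start at $\alpha^2/2$ and satisfy $\beta=p^+-p^-$. For either rule, the Gain $Q_k$ and Drift $D_k$ of Sanyal et al. are determined by

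$$
\log\frac{p_k^\pm}{\alpha^2/2}=\mp2\sum_{l<k}z_l-Q_k\mp D_k. \tag{1}
$$

**Sparse solution.** An interpolator $\beta^\star$ with support $S$ satisfies the null space property with constant $c$ if

$$
\|h_S\|_1\le c\,\|h_{S^c}\|_1\qquad\text{for all }h\in\ker X. \tag{NSP}
$$

If $c<1$, then $\beta^\star$ is the unique $\ell_1$ minimizer and $B=\|\beta^\star\|_1$.

**Definition 1.1 (Stable run).** Let the sharpness $\bar S_k$ be the largest eigenvalue of the Hessian of $L(u\odot v)$ at $(u_k,v_k)$. For $\eta\in(0,1]$, a run is *$\eta$-stable* if $\gamma\bar S_k\le2-\eta$ and $\|z_k\|_\infty\le\eta/100$ for all $k$.

Our positive results assume stability. In our examples we prove it.

## 2 Theoretical analysis of stable gradient descent

Complete proofs of all statements are in Appendix A. The relevant dimensionless learning rate for GD is

$$
\tau=\gamma\,(\kappa^2L_0B)^{1/3}.
$$

**Theorem 2.1 (Cube-root law).** *Every $\eta$-stable GD run converges to an interpolator, with finite Gain and Drift. There is a constant $C_\eta$, depending only on $\eta$, such that if $\tau\le1/C_\eta$ and $\alpha$ is small, then*

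$$
\|Q_\infty\|_\infty\le C_\eta\,\tau\Lambda,\qquad \|D_\infty\|_\infty\le C_\eta\,\gamma^2\kappa L_0\,\Lambda .
$$

*Proof sketch.* A gradient coordinate cannot stay large with one sign for long, because a branch would blow up. To change that coordinate, the residual must move. We show that its mean squared movement over any window is bounded by the loss spent in that window. Balancing the window length against the summed loss gives the exponent $1/3$.

The summed loss alone gives a Gain bound of order $\gamma\kappa B\Lambda$. Theorem 2.1 improves this by the factor $(\kappa B^2/L_0)^{1/3}$. For a target with $s$ equal coefficients on orthonormal features and $\kappa=1$, the factor is $(2s)^{1/3}$.

### 2.1 Sparse recovery

**Theorem 2.2 (Recovery by stable GD).** *Assume (NSP) with $c<1$. There is $C'_\eta$ such that, if $\tau\le(1-c)/C'_\eta$ and $\alpha$ is small, every $\eta$-stable GD run satisfies*

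$$
\|\beta_\infty-\beta^\star\|_1\le d\,(3B)^c\,\alpha^{1-c}. \tag{2}
$$

### 2.2 Example case of maximal Gain

**Theorem 2.3 (The cube-root law is sharp).** *Let $c\in(0,1)$, $N\ge10^4$ and $0<\gamma\le10^{-3}$. There is a problem with $n=N+2$, $d=N+3$, $\kappa=L_0=1$ and $B=1+27N^{3/2}$, whose target is 2-sparse and satisfies (NSP) with constant $c$, such that for small $\alpha$:*

1. *GD is 1-stable, has $\bar S_k\le12$ for all $k$, and converges with nonincreasing loss.*
2. *$\|Q_\infty\|_\infty\ge\tau\Lambda/50$.*
3. *If $\tau\ge500/c$, recovery fails. As $\alpha\to0$, a coefficient of $\beta_\infty$ with target value $1$ tends to $0$, and an off-support coefficient tends to $1/c$.*

*Proof sketch.* We add $N$ decoy features that enter one at a time, each expelling its predecessor. Every exchange reverses the gradient of one support coordinate. That gradient has size $N^{-1/2}$, so each reversal costs $O(1/N)$ in loss and adds Gain of order $\gamma\Lambda N^{-1/2}$. The total Gain has order $\gamma\Lambda\sqrt N$, while $B$ has order $N^{3/2}$.

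Fixing $\tau=500/c$ and letting $N\to\infty$ gives $\sup_k\gamma\bar S_k\to0$. Hence no bound on $\gamma\bar S_k$, however small, guarantees recovery under (NSP).

## 3 The cost of rebalancing the Gain

For stable runs, the logarithm in Theorem 3.4 of Sanyal et al. can be removed.

**Theorem 3.1 (Stable Gain Control).** *If $\gamma\kappa B\le1/2$, every $\eta$-stable GC run converges to an interpolator. If (NSP) holds with $c<1$ and $\gamma\kappa B\le(1-c)/9$, then (2) holds for small $\alpha$.*

This order cannot be improved. For $0<\sigma\le1/2$ and a small $\mu>0$, consider

$$
X=\begin{pmatrix}1&\mu\sigma&-16\mu\sigma&0\\0&\sigma&0&0\\0&0&\sigma&0\end{pmatrix},\qquad
y=\begin{pmatrix}2\mu\\6\\1\end{pmatrix},\qquad
\beta^\star=\Big(12\mu,\frac6\sigma,\frac1\sigma,0\Big). \tag{3}
$$

Here $\kappa=1$, $B=7/\sigma+12\mu$, and (NSP) holds with $c=0$. The last column only makes $d>n$.

**Theorem 3.2 (Gain Control can fail to converge far below the EoS).** *There are absolute constants $\mu,C_0>0$ such that the following holds for (3), whenever $C_0/(\kappa B)\le\gamma\le10^{-3}$ and $\alpha$ is small.*

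1. *The GC iterates do not converge. For every $k$ they satisfy*
$$\bar S_k\le1,\qquad L_k\ge1/8,\qquad \|\beta_k-\beta^\star\|_1\ge B/16 .$$
2. *GD, with the same learning rate and initialization, converges exactly to $\beta^\star$.*

*Proof sketch.* To fit the data, $\beta_1$ must first become negative and then positive. Crossing zero takes a long time at small initialization, and meanwhile the gradient of $\beta_1$ grows. Through $M$, this gradient shrinks $\beta_2$ and $\beta_3$, which makes the gradient grow further. This feedback erases the progress on $\beta_3$ before the crossing is complete, at every attempt.

**Remark (Normalized features).** Theorems 2.3 and 3.2 also hold with unit-norm columns, at the price of larger dimensions and supports, and sharpness bounds larger by one. See Appendix A.6.

To isolate the Drift, divide coordinate $j$ of both layers by $\sqrt{1-z_j^2}$ after each GD step. We call this *balanced descent* (BD). It has zero Gain and the same Drift increment as GD.

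**Proposition 3.3 (Drift without Gain).** *Every $\eta$-stable BD run converges to an interpolator. There is $C''_\eta$ such that, under (NSP) with $c<1$, the bound (2) holds for small $\alpha$ whenever $\gamma^2\kappa L_0\le(1-c)/C''_\eta$.*

## 4 Conclusion

For stable runs and a fixed null space constant, the worst-case learning-rate limit for recovery has order $(\kappa^2L_0B)^{-1/3}$ for GD and $(\kappa B)^{-1}$ for Gain Control. The Drift alone would allow larger rates than either. These are worst-case statements at small initialization, so they are compatible with the advantage of Gain Control that Sanyal et al. observe on Gaussian data. We have not optimized constants. Whether the logarithm in their convergence theorem can be removed without assuming stability remains open.

## A Omitted Proofs

### A.1 Common estimates

Stack $p=(p^+,p^-)$, and set

$$
A=[X,-X],\quad r=y-Ap,\quad \zeta=\gamma A^\top r,\quad s=\|\zeta\|_\infty,\quad E=\langle p,\zeta^2\rangle,\quad \Gamma_m=\sum_k s_k^m .
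$$

Unmarked norms are Euclidean or operator norms, and $\Delta$ denotes a one-step increment. Note that $s\le\gamma\sqrt\kappa\|r\|$.

Each rule multiplies $p$ coordinatewise by a factor $F$. Define $\xi$ and $q$ by $F=1+2\zeta+\xi=e^{2\zeta-q}$. For $s\le\eta/100$, Taylor expansion gives:

| Rule | $F$ | Bounds on $\xi$ | Bounds on $q$ |
|---|---|---|---|
| GD | $(1+\zeta)^2$ | $\xi=\zeta^2$ | $0\le q\le(1+\eta/50)\zeta^2$ |
| BD | $(1+\zeta)/(1-\zeta)$ | $0\le\xi\le3\zeta^2$ | $\lvert q\rvert\le\lvert\zeta\rvert^3$ |
| GC | $(1+\zeta+\zeta^2)^2/M$ | $\xi\le4\zeta^2-s^2/2$, $\ \lvert\xi\rvert\le3s^2$ | $q\le2s^2$ |

For GC we used $1-1/M\in[0.99s^2,s^2]$ and $e^\zeta\le1+\zeta+\zeta^2$. All three rules satisfy

$$
0\le\Delta Q\le2s^2,\qquad|\Delta D|\le2s^3,\qquad p^+p^-\le\alpha^4/4. \tag{4}
$$

In the orthonormal coordinates $w=(u\pm v)/\sqrt2$, the Hessian is $\operatorname{diag}(w)A^\top A\operatorname{diag}(w)-\operatorname{diag}(A^\top r)$. Its diagonal shows that $\bar S\ge\|\nabla L\|_\infty$. Weyl's inequality shows that $\bar S$ is within $\|\nabla L\|_\infty$ of $2\|A\operatorname{diag}(p)A^\top\|$. By (4), $p^++p^-\le|\beta|+\alpha^2$, so

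$$
\bar S\le2\sum_j(|\beta_j|+\alpha^2)\|x_j\|^2+\|\nabla L\|_\infty. \tag{5}
$$

At an $\eta$-stable step we also get

$$
\gamma\|A\operatorname{diag}(p)A^\top\|\le1-\eta/3. \tag{6}
$$

The branches of a zero column never grow. So along stable runs $p$ is bounded, uniformly in $k$ and $\alpha\le1$.

**Loss increment.** Expanding the quadratic loss and using (6) gives

$$
\gamma\Delta L\le\Big\langle p,\,-\zeta(2\zeta+\xi)+\tfrac{1-\eta/3}{2}(2\zeta+\xi)^2\Big\rangle\le-\frac\eta2E+\frac2\eta\langle p,\xi^2\rangle. \tag{7}
$$

The last step uses $|\zeta\xi|\le\eta\zeta^2/6+3\xi^2/(2\eta)$. For GD and BD this implies

$$
E_k\le\frac{3\gamma}\eta(L_k-L_{k+1}). \tag{8}
$$

**Entropy increment.** For $b\in\mathbb R_{\ge0}^{2d}$, let $r_b=y-Ab$ and $\Phi_b(p)=\sum_i[b_i\log(b_i/p_i)-b_i+p_i]\ge0$. Then

$$
\Delta\Phi_b=2\gamma\langle r,r_b-r\rangle+\langle p,\xi\rangle+\langle b,q\rangle. \tag{9}
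$$

The next lemma is a special case of the argument for Theorem 2.4 of Sanyal et al. We include it to cover all three rules.

**Lemma A.1.** *Assume (NSP) with $c<1$, and $\alpha^2\le B$. Suppose a stable run converges to an interpolator, with limits $Q,D$ satisfying $\|Q\|_\infty+2\|D\|_\infty\le(1-c)\Lambda$. Then (2) holds.*

*Proof.* Let $a=\alpha^2e^{-Q}\le\alpha^2$, $h=\beta_\infty-\beta^\star$ and $t=\|h_{S^c}\|_1$. By (1), $\operatorname{arcsinh}(\beta_\infty/a)+D$ lies in $\operatorname{range}X^\top$, so it is orthogonal to $h$. Put $R=\|\operatorname{arcsinh}(\beta^\star_S/a_S)+D_S\|_\infty$. Jensen's inequality, monotonicity of arcsinh and (NSP) give

$$
t\operatorname{arcsinh}\frac t{d\alpha^2}\le\sum_{j\notin S}|h_j|\operatorname{arcsinh}\frac{|h_j|}{a_j}\le(cR+\|D\|_\infty)\,t .
$$

Hence $\|h\|_1\le2t\le d\alpha^2e^{cR+\|D\|_\infty}$. Finally, $R\le\log(3B/\alpha^2)+\|Q\|_\infty+\|D\|_\infty$. ∎

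### A.2 Proofs of Theorems 2.1 and 2.2 and Proposition 3.3

Throughout this subsection the run is an $\eta$-stable run of GD or BD. Put $C_1=235\eta^{-3}$.

**Lemma A.2 (Moving the residual costs loss).** *For all $l\ge0$ and $m\ge1$,*

$$
\frac1m\sum_{k=l}^{l+m-1}\|r_k-r_l\|^2\le C_1(L_l-L_{l+m}).
$$

*Proof.* Write $\delta=L_l-L_{l+m}$, and sum (9) over the window with $b=p_l$. The sum equals $\Phi_{p_l}(p_{l+m})\ge0$. We bound its three terms.

The loss is nonincreasing, so $2\langle r_k,r_l-r_k\rangle\le2\delta-\|r_k-r_l\|^2$. By (8), $\sum_k\langle p_k,\xi_k\rangle\le9\gamma\delta/\eta$. For the third term, use $\zeta_k^2\le(1+\eta/10)(\zeta_k-\zeta_l)^2+(1+10/\eta)\zeta_l^2$ and (6) to get

$$
\langle p_l,q_k\rangle\le(1-\eta/5)\,\gamma\|r_k-r_l\|^2+12E_l/\eta .
$$

Since $E_l\le3\gamma\delta/\eta$, we obtain $\frac\eta5\sum_k\|r_k-r_l\|^2\le m\delta\,(2+9/\eta+36/\eta^2)$. ∎

**Convergence.** Suppose $L_k\downarrow L_\infty>0$. Since $r_k\in\operatorname{range}X$, there is $s_*>0$ with $s_k\ge s_*$ for all $k$. Choose $l$ with $\gamma\sqrt{\kappa C_1(L_l-L_\infty)}\le s_*/8$, and a branch $i$ with $\zeta_{l,i}=s_l$.

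The function $\log F$ is 4-Lipschitz on $[-1/100,1/100]$, and $\log F(s_l)\ge s_l$. By Lemma A.2, the average of $\log F(\zeta_{k,i})$ over every window starting at $l$ is at least $s_*/2$. Then $p_{k,i}\to\infty$, a contradiction. So $L_k\to0$.

Let $b$ be a limit point of $p_k$. It satisfies $r_b=0$ and (6), so $\langle b,q\rangle\le\gamma\|r\|^2$. By (8) and (9),

$$
\Delta(\Phi_b+9\gamma L/\eta)\le-\gamma\|r\|^2 .
$$

The quantity $\Phi_b+9\gamma L/\eta$ is therefore nonincreasing, and it tends to zero along a subsequence. Thus $p_k\to b$ and $\Gamma_2<\infty$. By (4), the Gain and Drift converge.

**Two budgets.** Let $W=3\Lambda+\sup_{k\ge0,\,i}\sum_{l<k}q_{l,i}$. Then

$$
W\le3\Lambda+2\Gamma_2\ \text{ for GD},\qquad W\le3\Lambda+\Gamma_3\ \text{ for BD}. \tag{10}
$$

For small $\alpha$, boundedness gives $\log(p_{k,i}/p_{0,i})\le3\Lambda$, and hence $2\sum_{l<k}\zeta_{l,i}\le W$. Branches come in opposite pairs, so the same bound holds in absolute value. The sum of $\zeta_{k,i}$ over any window is therefore at most $W$. Apply this to the branch with $\zeta_{l,i}=s_l$, and use Lemma A.2:

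$$
s_l\le\frac Wm+\sqrt{C_1\gamma^2\kappa\,(L_l-L_{l+m})}\qquad\text{for all }l\ge0,\ m\ge1. \tag{11}
$$

Next take $b\ge0$ with $Ab=y$ and $\|b\|_1=B$. We have $2\gamma\|r\|^2=2\langle b,\zeta\rangle-\Delta\|p\|_1+\langle p,\xi\rangle$. Summing gives, for small $\alpha$,

$$
\gamma\sum_k\|r_k\|^2\le\tfrac12\big(BW+d\alpha^2+9\gamma L_0/\eta\big)\le BW. \tag{12}
$$

**Sum of squares.** For $\ell=2^{-j}L_0$ with $j\ge0$, let $I=\{l:\ell/2<L_l\le\ell\}$. By (12), $|I|\le BW/(\gamma\ell)$. By telescoping, $\sum_{l\in I}(L_l-L_{l+m})\le m\ell$. Take

$$
m=\Big\lceil\frac W\gamma\Big(\frac B{\kappa\ell^2}\Big)^{1/3}\Big\rceil .
$$

For small $\alpha$, the number being rounded is at least one for every $j$. Then (11) gives

$$
\sum_{l\in I}s_l^2\le\frac{2BW^3}{\gamma\ell m^2}+2C_1\gamma^2\kappa m\ell\le(2+4C_1)\,2^{-j/3}\,\tau W .
$$

Summing over $j$,

$$
\Gamma_2\le(10+20C_1)\,\tau W. \tag{13}
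$$

**Sum of cubes.** Consider any finite set of times $l$ with $s_l>0$. Let $m_l$ be the power of two in $(2W/s_l,4W/s_l]$. By (11),

$$
W^2/m_l^2\le C_1\gamma^2\kappa\,(L_l-L_{l+m_l}).
$$

Scan the intervals $[l,l+m_l)$ in order of increasing length, and keep each one that is disjoint from those already kept. Every interval then meets a kept interval that is no longer than itself. A kept interval of length $m'$ meets at most $2m$ intervals of any given length $m\ge m'$. Since the kept intervals are disjoint, their loss decrements sum to at most $L_0$. With $m$ ranging over powers of two,

$$
\sum_ls_l^3\le64W^3\sum_{\text{kept}}\ \sum_{m\ge m'}\frac2{m^2}\le171\,W\sum_{\text{kept}}\frac{W^2}{m'^2}\le171\,C_1\gamma^2\kappa L_0\,W. \tag{14}
$$

The same bound therefore holds for $\Gamma_3$.

**Conclusion.** For GD with $\tau$ small enough in terms of $\eta$, (10) and (13) give $W\le6\Lambda$. Then (4), (13) and (14) prove Theorem 2.1. Since $\|y\|\le\sqrt\kappa B$, we have $\gamma^2\kappa L_0\le\tau^2$, and Lemma A.1 gives Theorem 2.2.

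For BD with $\gamma^2\kappa L_0$ small enough, (10) and (14) give $W\le6\Lambda$. As $Q=0$, Proposition 3.3 follows from (4), (14) and Lemma A.1. ∎

### A.3 Proof of Theorem 2.3

**Construction.** Let $e_1,\dots,e_5,f_1,\dots,f_N$ be orthonormal. Put $\nu=1/(3\sqrt N)$, and for $1\le j\le N$ define

$$
h_j=2-\frac jN,\qquad\theta_j=\frac{h_j}{1+h_j^2}\in\Big[\frac25,\frac12\Big],\qquad n_j=\sqrt{1-2\nu^2}\,e_5+(-1)^j\nu e_3+\nu f_j .
$$

Take $y=e_1+e_2$ and the columns

$$
x_{\mathrm s}=\frac{e_3+e_4}{\sqrt2},\qquad x_{\mathrm o}=c\,x_{\mathrm s},\qquad x_{\mathrm w}=\sigma_{\mathrm w}(y-x_{\mathrm s}),\qquad x_j=\sigma_j(e_1+h_jn_j).
$$

Here $\sigma_{\mathrm w}=\nu/(9N)$, and the decoy scales $\sigma_j\in(0,2\nu/N]$ are chosen below.

The target has $\beta^\star_{\mathrm s}=1$, $\beta^\star_{\mathrm w}=27N^{3/2}$ and no other nonzero entries. The only linear relation among the columns is $x_{\mathrm o}=cx_{\mathrm s}$, so (NSP) holds with constant $c$. Writing the data in an orthonormal basis of the column span gives $n=N+2$.

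**Stability.** Suppose all steps before $k$ are 1-stable. By (8), $\|r_k\|\le\sqrt2$. The components of $r_k$ along $e_2$, $e_4$ and the $f_j$ give

$$
|\sigma_{\mathrm w}\beta_{\mathrm w}|\le1+\sqrt2,\qquad|\beta_{\mathrm s}+c\beta_{\mathrm o}|\le4.5,\qquad\sum_j|\sigma_j\beta_j|\le\sqrt{2N}/\nu .
$$

The gradients of $\beta_{\mathrm s}$ and $\beta_{\mathrm o}$ are positive multiples of each other, and $q\ge0$. Hence

$$
\max(p^+_{\mathrm s},p^+_{\mathrm o})\le\alpha^2/2\quad\text{or}\quad\max(p^-_{\mathrm s},p^-_{\mathrm o})\le\alpha^2/2. \tag{15}
$$

So $|\beta_{\mathrm s}|+c|\beta_{\mathrm o}|\le4.5+2\alpha^2$. The other columns contribute at most $0.01+10\sqrt{2/N}$ to $\sum_j|\beta_j|\|x_j\|^2$. By (5), $\bar S_k\le12$. Also $s_k\le\sqrt2\gamma\le1/100$. Induction and Theorem 2.1 prove part 1.

**The intended path.** Let $\rho_0=y$. For $i\ge1$, let $\rho_i=e_2+\theta_i(h_ie_1-n_i)$, which is the residual after projecting $y$ onto $x_i$. Then

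$$
\langle x_j,\rho_0\rangle=\sigma_j,\qquad\langle x_j,\rho_i\rangle=\sigma_j\theta_i\big(h_i-h_j\langle n_i,n_j\rangle\big).
$$

For $i\ne j$ we have $1-3\nu^2\le\langle n_i,n_j\rangle\le1$, and $6\nu^2<1/N$. So $\langle x_j,\rho_i\rangle$ is positive for $i<j$, zero for $i=j$, and negative for $i>j$.

Give phase $0$ the duration $N/\nu$ and phase $i\ge1$ the duration $1/(\theta_i\nu)$. Let phase $i$ occupy $[t_i,t_{i+1})$, with $t_0=0$, and set $\rho(t)=\rho_i$ there. The total duration is $T=t_{N+1}\le3.5N/\nu$. For each signed column $x$ define

$$
\ell^*_x(t)=-1+\int_0^t\varphi(\langle x,\rho(t')\rangle)\,dt',\qquad\varphi(a)=\frac{\log(1+\gamma a)}\gamma\le a .
$$

The value $\ell^*_{x_j}(t_j)$ increases continuously from $-1$ to $\infty$ with $\sigma_j$, and does not depend on the other scales. Choose $\sigma_j$ to make it zero. Phase $0$ alone gives $\varphi(\sigma_j)\le\nu/N$, so $\sigma_j\le2\nu/N$.

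Thus $\ell^*_{x_j}$ vanishes on $[t_j,t_{j+1}]$ and is negative elsewhere. Every other signed column has $\ell^*_x<0$ on $[0,T]$, because

$$
\int_0^t\langle x_j,\rho\rangle\ge0,\qquad\Big|\int_0^t\langle x_{\mathrm s},\rho\rangle\Big|\le\frac1{\sqrt2},\qquad\Big|\int_0^t\langle x_{\mathrm w},\rho\rangle\Big|\le\sqrt6\,\sigma_{\mathrm w}T<1 .
$$

For the first bound, phase $0$ contributes $\sigma_jN/\nu$ and each later phase at least $-\sigma_j/\nu$. For the second, $\langle x_{\mathrm s},\rho_0\rangle=0$ and $\langle x_{\mathrm s},\rho_i\rangle=(-1)^{i+1}\theta_i\nu/\sqrt2$. This formula also gives

$$
\int_0^T\langle x_{\mathrm s},\rho\rangle^2=\sum_{i=1}^N\frac{\theta_i\nu}2\ge\frac{\sqrt N}{15}. \tag{16}
$$

**GD follows this path.** Put $\Lambda'=\log(2/\alpha^2)$. Define $\ell^\alpha_x(2\gamma k/\Lambda')=\log p_{k,x}/\Lambda'$, and interpolate linearly. These functions start at $-1$ and have uniformly bounded slopes $\varphi(\langle x,r_k\rangle)$. By Arzelà–Ascoli, every sequence $\alpha\to0$ has a subsequence with a uniform limit $\ell$ on $[0,T]$. We claim that $\ell=\ell^*$.

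Otherwise, let $[0,\bar t]$ be the maximal initial interval on which they agree, with $\bar t\in[t_i,t_{i+1})$. Every signed column with $\langle x,\rho_i\rangle>0$ has $\ell_x(\bar t)<0$. So, for some $\epsilon>0$, all their masses are at most $e^{-\epsilon\Lambda'}$ on an interval $J=[\bar t,\bar t+\epsilon]$ inside phase $i$.

Let $b=0$ if $i=0$. Otherwise let $b$ put mass $1/(\sigma_i(1+h_i^2))$ on $+x_i$. Then $r_b=\rho_i$ and $\langle\rho_i,Ab\rangle=0$. For $i\ge1$ we have $\langle b,q\rangle\le2\gamma^2\sigma_i\|r-\rho_i\|^2\le\gamma\|r-\rho_i\|^2$. In both cases (9) gives

$$
\Delta\Phi_b\le-\gamma\|r-\rho_i\|^2+2\gamma\langle\rho_i,Ap\rangle+E .
$$

Sum this over the $O(\Lambda')$ steps in $J$. At the start of $J$ we have $\Phi_b=o(\Lambda')$, since $p$ is bounded and $\ell_{x_i}(\bar t)=0$ when $i\ge1$. The middle terms sum to at most $o(1)$, and $\sum E=O(1)$ by (8). Hence $\sum\|r_k-\rho_i\|^2=o(\Lambda')$.

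The slopes of $\ell^\alpha$ therefore converge in $L^2(J)$ to those of $\ell^*$. This contradicts the choice of $\bar t$, and proves $\ell^\alpha\to\ell^*$ on $[0,T]$.

**The Gain.** By (1), $\ell^\alpha_{x_{\mathrm s}}+\ell^\alpha_{-x_{\mathrm s}}=-2-2Q_{\mathrm s}/\Lambda'$ at every step. Also $\varphi(a)+\varphi(-a)\le-\gamma a^2$. Since the Gain is nondecreasing, (16) gives

$$
Q_{\infty,\mathrm s}\ge\big(\gamma\sqrt N/30-o(1)\big)\Lambda' .
$$

Part 2 follows from $\Lambda'\ge2\Lambda$ and $\tau\le3.1\gamma\sqrt N$.

**Failure of recovery.** Consider

$$
H_k=\frac1c\log\frac{p^+_{k,\mathrm o}}{p^+_{0,\mathrm o}}-\log\frac{p^+_{k,\mathrm s}}{p^+_{0,\mathrm s}} .
$$

For $|\zeta|\le1/100$, differentiation shows that $c^{-1}\log(1+c\zeta)-\log(1+\zeta)\ge(1-c)\zeta^2/4$. So $H_k$ is nondecreasing. By (16) and $\tau\ge500/c$,

$$
\liminf_{\alpha\to0}\frac{H_\infty}{\Lambda'}\ge\frac{(1-c)\gamma\sqrt N}{60}\ge\frac{2(1-c)}c .
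$$

Since $p^+_{\mathrm o}$ is bounded, $\log p^+_{\infty,\mathrm s}\le\big(-(1-c)/c+o(1)\big)\Lambda'$, and so $p^+_{\infty,\mathrm s}\to0$.

Every interpolator has $\beta_{\mathrm s}+c\beta_{\mathrm o}=1$. The second alternative in (15) therefore holds at the limit. Hence $\beta_{\infty,\mathrm s}\to0$ and $\beta_{\infty,\mathrm o}\to1/c$. ∎

### A.4 Proof of Theorem 3.1

Let $b\ge0$ satisfy $Ab=y$. Add $8/\eta$ times (7) to (9), and use the GC bounds in the table. The terms in $E$ cancel, leaving

$$
\Delta\Big(\Phi_b+\frac{8\gamma L}\eta\Big)\le-2\gamma\|r\|^2+2s^2\|b\|_1-\Big(\frac12-\frac{144s^2}{\eta^2}\Big)s^2\|p\|_1\le-2\gamma\|r\|^2+2s^2\|b\|_1. \tag{17}
$$

If $\|b\|_1=B$ and $\gamma\kappa B\le1/2$, the right side is at most $-\gamma\|r\|^2$. Thus $\sum_k\|r_k\|^2<\infty$, and the Gain and Drift converge.

Now apply (17) with $b$ a limit point of $p_k$. The quantity $\Phi_b+8\gamma L/\eta$ has summable positive increments and tends to zero along a subsequence. So it tends to zero, and $p_k\to b$.

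Finally, for $\|b\|_1=B$ we have $\Phi_b(p_0)=2B\Lambda+O(1)$. For small $\alpha$ this gives $\Gamma_2\le3\gamma\kappa B\Lambda$. By (4), $\|Q_\infty\|_\infty+2\|D_\infty\|_\infty\le3\Gamma_2\le9\gamma\kappa B\Lambda$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 3.2

Set $\delta=10^{-2}$, $\epsilon=10^{-3}$, $h=2\gamma\sigma$ and $K=\gamma\mu^2/\sigma$. We first choose $\mu$ small, then $C_0$ large, and finally $\alpha$ small. Since $B\le8/\sigma$, we have $K\ge C_0\mu^2/8$ and $\sigma\le\mu^2/K$. So, after fixing $\mu$, we may take $K$ as large and $\sigma,h$ as small as needed. The letter $C$ denotes absolute constants independent of $\mu$ and $C_0$.

For the GC run, define

$$
U=\sigma p_2^+,\quad V=\sigma p_3^+,\quad Y=\beta_1/\mu,\quad m=2-U+16V,\quad G=m-Y,\quad\lambda=\frac{\log M}h .
$$

Thus $m$ is, up to negligible terms, the value of $Y$ that fits the first observation. The number $\lambda\ge0$ is the weight decay caused by the normalization.

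**Step 0: the recursion.** We prove by induction that

$$
U\le6+2\epsilon,\qquad V\le1+2\epsilon,\qquad|Y|\le20,\qquad p_j^-\le p_j^+\quad(j=2,3). \tag{18}
$$

Assume (18) up to the current step. By (4), $p_2^-,p_3^-\le\alpha^2/2$. Hence $|m|\le18.1$, $|G|\le40$ and $r=(\mu G,\,6-U,\,1-V)+O(\alpha^2)$. The three nonzero columns have

$$
\zeta_1=\gamma r_1,\qquad\zeta_2=\tfrac h2(r_2+\mu r_1),\qquad\zeta_3=\tfrac h2(r_3-16\mu r_1).
$$

We use $\log F=2\zeta+O(\zeta^2)-h\lambda$, $\ \Delta\beta_1=(p_1^++p_1^-)(2\zeta_1+O(s^2))$ and $s^2/2\le\log M\le2s^2$. These give

$$
\begin{aligned}
\Delta\log U&=h(6-U-\lambda+\epsilon_1), &\Delta Y&=\omega|Y|G+h\epsilon_3,\\
\Delta\log V&=h(1-V-\lambda+\epsilon_2),\qquad &KG^2/8-\epsilon&\le\lambda\le2KG^2+\epsilon,
\end{aligned} \tag{19}
$$

where $|\epsilon_i|\le\epsilon$ and $\omega\in[\gamma\mu,3\gamma\mu]$ may vary with the step.

These relations preserve (18):

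- $U$ cannot increase when $U\ge6+\epsilon$, and otherwise increases by at most $Ch\le\epsilon$. The same argument applies to $V$.
- $|\Delta Y|\le1$. If $|Y|\ge19$, then $G$ has the opposite sign to $Y$ and $|G|\ge0.9$, so $|Y|$ decreases.
- If $U\le1/2$, then $\zeta_2>0$ and $p_2^+/p_2^-$ increases. Otherwise this ratio exceeds $1/(\sigma\alpha^2)$ and cannot fall below one in a step. The same argument applies to $V$.

By (5) and (18), $\bar S_k\le C(\mu+\sigma+\alpha^2)\le1$ for all $k$.

We now show that $V_k\le1/2$ for all $k$. Suppose instead that $k_*$ is the first time with $V>1/2$. Let $\Psi=\log V-\frac12\log U$. By (19),

$$
\Delta\Psi\le\tfrac h2\big(2+3\epsilon-(6-U)-\lambda\big). \tag{20}
$$

We have $\Psi_0<-12$ and $\Psi_{k_*}>-2$. Let $k_1$ be the last time before $k_*$ with $\Psi\le-12$. We will find a later one.

**Step 1: $\beta_1$ is negative at $k_1$.** At $k_1$ we have $\Delta\Psi>0$. By (18) and (20), $U>4-3\epsilon$ and $\lambda<2+5\epsilon$. Also $V\le\sqrt7e^{-12}$. Hence $|G|\le6/\sqrt K$, $m\le-1.9$ and $Y\le-1$.

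**Step 2: $Y$ tracks $m$ until it nears zero.** Let $k_2$ be the first time after $k_1$ at which $Y>-\delta$ or $k=k_*$. By (19),

$$
|\Delta m|\le Ch(1+\lambda),\qquad h\lambda\le160\gamma\mu^2|G|+h\epsilon .
$$

For $k_1\le k<k_2$ we have $\gamma\mu\delta\le\omega|Y|\le1$. As $\mu$ is small, it follows that

$$
|G_{k+1}|\le\vartheta|G_k|+Ch,\qquad\vartheta=1-\gamma\mu\delta/2 .
$$

Therefore, for $k_1\le k\le k_2$,

$$
|G_k|\le\frac6{\sqrt K}\vartheta^{k-k_1}+\frac{C\sigma}\mu\le\delta,\qquad\lambda_k\le144\,\vartheta^{k-k_1}+2\epsilon .
$$

The second bound uses $K\sigma^2/\mu^2=\gamma\sigma$. The decaying term has total effect $h\sum_{j\ge0}144\vartheta^j=576\sigma/(\mu\delta)\le\epsilon$.

Put $\chi=\max(0,\log(6/U))$, so that $\chi_{k_1}\le1/2$. While $\chi_k\le1$, (19) gives $\chi_{k+1}\le(1-h)\chi_k+h(\lambda_k+\epsilon)$. By induction,

$$
\chi_k\le\tfrac12e^{-h(k-k_1)}+4\epsilon\qquad(k_1\le k\le k_2). \tag{21}
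$$

In particular $U\ge3$ on this interval.

At $k_2$ we have $Y\le-\delta+60\mu\delta+h\epsilon<0$. So $m<\delta$, which forces $V\le0.26$. Thus $k_2<k_*$, and consequently $Y>-\delta$ and $m>-2\delta$ at $k_2$. With $U\ge3$, this gives $V_{k_2}\ge1/20$.

Since $\Delta\log V\le2h$ and $V_{k_1}\le\sqrt7e^{-12}$, we get $h(k_2-k_1)\ge4$. By (21), $U_{k_2}\ge5.9$.

Finally, $Y_{k_2}<0$ and (4) imply $p_1^+\le\alpha^2/2$ at $k_2$. A branch at most doubles in one step. For small $\alpha$, therefore,

$$
Y_k\le\delta/2\qquad(k_2\le k\le k_2+15/h). \tag{22}
$$

**Step 3: $m$ crosses zero.** Let $R=16V/U$, so that $m=2-U(1-R)$. At $k_2$ we have $1-R\le2.02/5.9$, and hence $R\ge0.65$.

Whenever $m<\delta$ and $R\ge0.65$, we have $R<1$, $U>1.99/0.35>5.68$ and $V\le0.26$. The decay $\lambda$ cancels in the ratio $R$, so (19) gives

$$
h/3\le\Delta\log R\le2h .
$$

Hence there is a first time $k_3\in(k_2,\,k_2+2/h]$ with $m\ge\delta$. On $[k_2,k_3]$ we have $V\le0.3$. Also $R_{k_3}\le2$, so $\Psi=\log(R\sqrt U/16)<0$ at $k_3$.

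**Step 4: the normalization erases the progress.** Suppose $m_k\ge\delta$ at a time covered by (22). Then $G_k\ge\delta/2$, so $\lambda_k\ge K\delta^2/32-\epsilon$. For large $K$, (19) gives

$$
2-m_{k+1}=U_{k+1}-16V_{k+1}\le e^{-h\lambda_k}(2-\delta+Ch)\le2-\delta .
$$

So $m\ge\delta$ persists from $k_3$ throughout the window (22). At each of these steps $V$ decreases, and $\Delta\Psi\le-h$ by (20).

Thus $\Psi\le-12$ at some time $k_4\le k_3+12/h+1\le k_2+15/h$. Since $V\le0.3$ on $[k_2,k_4]$, we have $k_1<k_4<k_*$. This contradicts the choice of $k_1$.

**Conclusion for GC.** We have shown that $\sigma\beta_{k,3}\le V_k\le1/2$ for all $k$. Hence $L_k\ge1/8$ and $\|\beta_k-\beta^\star\|_1\ge1/(2\sigma)\ge B/16$.

Suppose $\beta_k$ converged. The limiting gradient would be nonzero, so some branch would have $\zeta_{k,i}\to s_\infty=\lim_k s_k>0$. Its multiplier would tend to

$$
\frac{1+s_\infty+s_\infty^2}{1-s_\infty+s_\infty^2}>1 .
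$$

That branch would be unbounded, contrary to (4) and (18).

**Conclusion for GD.** Suppose all earlier GD steps are 1-stable. Then $\|r\|\le\|y\|\le6.1$ by (8). This gives $|\sigma\beta_2|\le12.1$, $|\sigma\beta_3|\le7.1$ and $|\beta_1|\le7$. By (5), $\bar S\le25$, and $s\le6.1\gamma\le1/100$.

By induction the run is 1-stable, so it converges to an interpolator by Theorem 2.1. Since $\beta_4$ remains zero, the limit is $\beta^\star$. ∎

### A.6 Normalized features

Replace each column $x$ with $\|x\|<1$ by a block of $P$ unit columns $x+\sqrt{1-\|x\|^2}\,g_i$. Here $g_1,\dots,g_P$ are the unit vertices of a centered regular simplex, placed in $P-1$ new dimensions reserved for that block.

Every interpolator and every kernel vector is constant on each block. So $\kappa$, $L_0$, $B$ and the constant in (NSP) are unchanged.

By induction, the iterates are also constant on blocks, and the residual has no component in the new dimensions. The total branch masses of a block therefore follow the original recursion, started at $P\alpha^2/2$. For fixed $P$, this changes only the $O(\alpha^2)$ terms and the $o(1)$ terms in Appendices A.3 and A.5.

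On the new dimensions, $A\operatorname{diag}(p)A^\top$ has norm at most the total mass of the block divided by $P-1$, and there are no cross terms. The proofs above bound these total masses independently of $P$, for small $\alpha$. For large $P$, the sharpness bounds thus increase by at most one. The remaining conclusions hold with block totals in place of coefficients. ∎
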